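\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{A Short Proof of Achievable Secrecy Rates for the $2$-User Symmetric Deterministic Interference Channel with Cooperating Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mohapatra and Murthy obtained perfect secrecy rates for the $2$-user symmetric linear deterministic interference channel with rate-limited transmitter cooperation, using a separate construction in each interference regime. This note derives their rates from one construction. The signal levels are grouped into pieces of length one, two or three, each of which delivers one secret bit per user whatever interference it receives from above. Decodability and secrecy are checked once, and the rates follow by counting pieces. The same count also gives higher rates. With $m$ direct levels, $n\neq m$ cross levels and $C$ cooperative bits per slot in each direction, these meet published outer bounds on the symmetric secrecy rate when $C\geq|m-n|$, and for every $C$ when $\frac{3}{2}m\leq n\leq 2m$.
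\end{abstract}

\section{Introduction}
When two links share a wireless medium, each signal both disturbs the other receiver and exposes a message to it. A connection between the transmitters, such as the backhaul between two base stations, helps with both problems, since an unwanted signal can then be canceled or masked over the air. The linear deterministic model~\cite{adt} is a convenient setting in which to ask how much secret rate such a connection buys.

Without secrecy constraints, Wang and Tse~\cite{wang} found the capacity region of the deterministic interference channel with cooperating transmitters. Secrecy without cooperation is treated in~\cite{yates,geng}, and the Gaussian channel with common randomness at the transmitters in~\cite{li}. The symmetric linear deterministic interference channel (SLDIC) with both cooperation and secrecy was studied by Mohapatra and Murthy in~\cite{mm13}. Their extended paper~\cite{mm16} adds outer bounds and schemes for the remaining parameters. In both papers, the placement of data bits, random bits and zeros is designed regime by regime.

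Let $m\geq1$ and $n\geq0$ be the numbers of direct and cross levels, and let $C\geq0$ be the integer capacity of the cooperative link in each direction. Put $\alpha\triangleq n/m$, $d\triangleq|m-n|$ and $c\triangleq\min\{n,C\}$. The main result of~\cite{mm13} is a list of rates, collected here as one statement.

\begin{theorem}\label{thm:main}
The following symmetric rates $R_S$ are achievable with zero error and perfect secrecy.
\begin{enumerate}
\item For $\alpha\leq\frac23$, in one slot and without random bits,
\begin{equation}
R_S=m-n+c. \label{eq:weak}
\end{equation}
\item For $\frac23<\alpha<1$, in one slot,
\begin{equation}
R_S=m-n+c+Bd+\min\{(t-d)^+,d\}, \label{eq:mod}
\end{equation}
where $B$ and $t$ are the quotient and the remainder of $(n-d-C)^+$ on division by $3d$.
\item For $\alpha=2$, $m$ even and $\frac m2<C<\frac{3m}2$, in two slots,
\begin{equation}
R_S=m+\tfrac12\left(C-\tfrac m2\right). \label{eq:high}
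\end{equation}
\item For $\alpha\neq1$, the rate $\max\{m,n\}$ if $C\geq n$, and a positive rate if $C\geq1$ or $\alpha<2$.
\end{enumerate}
\end{theorem}

This note gives a self-contained proof of Theorem~\ref{thm:main} from one table and one lemma. A larger rate, obtained from the same lemma, is stated as Theorem~\ref{thm:more}.

Several ingredients are borrowed. Precoding with cooperative bits, the pattern of data, random and zero bits, and the shared random bit that cancels at the intended receiver all appear in~\cite{mm13,mm16}. Splitting the levels modulo $d$ is the network decomposition of Suh, Goela and Gastpar~\cite{suh}, who also stack a three-level code within each part, for the purpose of computing sums. The simplification here comes from writing the three secrecy techniques as short pieces that can follow one another in any order. No interaction between the techniques then has to be tracked, and the regime affects only the final count.

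Notation: $(x)^+\triangleq\max\{x,0\}$, $\oplus$ is addition modulo $2$, and $\{i,j\}=\{1,2\}$ throughout.

\section{System Model}
The model is that of~\cite{mm13}. In each slot, the input $\mathbf{x}_i$ of transmitter $i$ and the output $\mathbf{y}_i$ of receiver $i$ are binary vectors with $q\triangleq\max\{m,n\}$ levels. Here the levels are numbered $1,\dots,q$ \emph{from the top}, and $x_i[k]\triangleq0$ for $k\leq0$. The weaker signal arrives shifted down by $d$ levels:
\begin{equation}
y_i[k]=\begin{cases}
x_i[k]\oplus x_j[k-d], & m\geq n,\\
x_j[k]\oplus x_i[k-d], & m<n.
\end{cases}\label{eq:channel}
\end{equation}

Transmitter $i$ holds a message $W_i$ and private random bits. All data bits and random bits are independent and uniform. In every slot, each transmitter can pass $C$ bits to the other over a noiseless link that the receivers do not hear. Its input may depend on its own bits and on the link bits received up to and including that slot. A rate $R_S$ is \emph{achievable in $N$ slots} if each message has $NR_S$ bits, $W_i$ is a function of the outputs $\mathbf{y}_i^N$, and $I(W_j;\mathbf{y}_i^N)=0$ for $i=1,2$.

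\section{Achievable Schemes}
\subsection{A common encoder $(\alpha\neq1)$}
Call the levels $k,k+d,k+2d,\dots$ of one residue class modulo $d$ a \emph{chain}. There are $d$ chains. By~\eqref{eq:channel}, an input bit reaches only its own level and the next level of its chain.

A \emph{piece} is a run of one, two or three consecutive levels of a chain, called a \emph{single}, a \emph{pair} or a \emph{triple}. A \emph{layout} gives each chain a list of pieces whose total length does not exceed that of the chain. The pieces are placed in order, without gaps, so that the last one ends at the bottom of the chain. Both transmitters send $0$ on any levels left over at the top, and so both receivers see $0$ there.

The \emph{cost} of a single is $1$, that of a pair is $\frac12$, and that of a triple is $0$. There is one exception: when $m>n$, a single that comes first in its chain is free.

The pieces of each chain are encoded from the top down according to Table~\ref{tab:pieces}. Every piece uses a new data bit $w_i$ of each user. A pair also uses a new random bit $r$, drawn by either transmitter, and a triple uses a new random bit $r_i$ of each transmitter. If the piece starts at level $k$, then $p_i$ denotes the bit that falls on that level at receiver $i$ from above. Thus $p_i=x_j[k-d]$ if $m>n$, and $p_i=x_i[k-d]$ if $m<n$. This bit is $0$ for the first piece of a chain, and is otherwise fixed by the preceding piece. The last column of the table follows by substitution in~\eqref{eq:channel}.

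\begin{table}[t]
\centering
\caption{Inputs and outputs on one piece, top level first}
\label{tab:pieces}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|l|}
\hline
 & Piece & Transmitter $i$ sends & Receiver $i$ sees\\
\hline
 & single & $(w_i\oplus p_i)$ & $(w_i)$\\
$m>n$ & pair & $(r,\ w_i\oplus r)$ & $(r\oplus p_i,\ w_i)$\\
 & triple & $(r_i,\ 0,\ w_i)$ & $(r_i\oplus p_i,\ r_j,\ w_i)$\\
\hline
 & single & $(w_j\oplus p_j)$ & $(w_i)$\\
$m<n$ & pair & $(w_i\oplus r,\ r)$ & $(r\oplus w_j\oplus p_i,\ w_i)$\\
 & triple & $(r_i,\ w_i,\ 0)$ & $(r_j\oplus p_i,\ r_i\oplus w_j,\ w_i)$\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:pieces}
Let $m\neq n$. If $N$ layouts have $M$ pieces in all and total cost at most $NC$, then $R_S=M/N$ is achievable in $N$ slots.
\end{lemma}

\begin{IEEEproof}
Use one layout per slot.

\emph{Decoding.} Receiver $i$ reads $w_i$ on the last level of every piece.

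\emph{Secrecy.} Each other entry that receiver $i$ sees on a piece is a new random bit of that piece plus a term fixed by the messages and the earlier pieces. Different entries contain different new random bits, which act as one-time pads~\cite{shannon}. These entries are therefore jointly uniform given both messages and all random bits of earlier pieces. By induction over the pieces, the collection of all such entries is uniform given $(W_1,W_2)$. The rest of $\mathbf{y}_i^N$ consists of $W_i$ and zeros. Hence $\mathbf{y}_i^N$ is independent of $W_j$.

\emph{Cooperation.} A triple or a free single needs no link bits. A pair needs $r$ to be passed in one direction. The bit sent by transmitter $i$ on any other single is, by induction, a fixed sum of data bits and random bits. Transmitter $j$ supplies the sum of those terms that it owns, so this single needs one bit in each direction. Let the transmitters take turns in drawing the bits $r$. Then the number of bits needed in each direction for the first $\tau$ slots is at most the cost of these slots, rounded up. If the layouts are used in order of increasing cost, this is at most the integer $\tau C$. Every link bit depends only on its sender's own bits, so the link bits can be sent in the order in which they are needed, and each arrives in time.
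\end{IEEEproof}

\subsection{Weak and moderate interference regimes $(\alpha<1)$}
The following layout is defined for every $\alpha\neq1$. Give each chain as many singles as it has levels among the top $(m-n)^++c$, followed by as many triples as fit. When $m>n$, each of the $d=m-n$ chains starts with a free single. So the cost is $c\leq C$ in all cases.

The room for triples comes from the other $n-c$ levels. Given $L$ consecutive levels, index them by $0,\dots,L-1$ and mark every third one in each chain. This shows that they have room for
\begin{equation*}
T(L)\triangleq\#\{\,0\leq k<L:\ \lfloor k/d\rfloor\equiv2 \pmod 3\,\}
\end{equation*}
triples. By Lemma~\ref{lem:pieces}, the rate
\begin{equation}
R_S=(m-n)^++c+T(n-c) \label{eq:oneslot}
\end{equation}
is achievable in one slot.

If $\alpha\leq\frac23$, then $n\leq2d$ and $T(n-c)=0$. Only singles occur, so no random bits are used, and \eqref{eq:oneslot} is~\eqref{eq:weak}.

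If $\frac23<\alpha<1$, discard the indices $k<d$, which are never marked. The remaining $(n-d-C)^+=3dB+t$ indices form $B$ periods of length $3d$ and the first $t$ indices of another period. The marked indices are the middle third of each period. Hence $T(n-c)=Bd+\min\{(t-d)^+,d\}$, and \eqref{eq:oneslot} is~\eqref{eq:mod}.

\subsection{Equal signal and interference strengths $(\alpha=1)$}
Here the two outputs coincide, so $NR_S=I(W_1;\mathbf{y}_1^N)=I(W_1;\mathbf{y}_2^N)=0$. This is why Theorem~\ref{thm:main} excludes $\alpha=1$.

\subsection{High and very high interference regimes $(\alpha>1)$}
The rate~\eqref{eq:oneslot} is now $c+T(n-c)$. It is positive if $C\geq1$. It is also positive if $C=0$ and $n>2d$, that is, if $\alpha<2$. For $\alpha<1$, the rate~\eqref{eq:oneslot} is at least $m-n>0$. On both sides of $\alpha=1$, it equals $\max\{m,n\}$ when $C\geq n$. This proves part~4.

Now let $\alpha=2$, so that each slot has $m$ chains of length two. Of the $Nm$ chains in $N$ slots, cut $k$ into two singles and make each of the others a pair. This gives $Nm+k$ pieces at cost $(Nm+3k)/2$. Under the assumptions of part~3, take $N=2$ and $k=C-\frac m2$. The cost is $\frac m4+\frac{3C}2\leq2C$, so Lemma~\ref{lem:pieces} gives~\eqref{eq:high}. This completes the proof of Theorem~\ref{thm:main}.

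\subsection{Using all three pieces $(\alpha\neq1)$}
Nothing from here on is needed for Theorem~\ref{thm:main}. For each chain, count its levels among the bottom $n$. Let $P$ and $S$ be the numbers of chains for which this count is $2$ and $1$ modulo $3$, respectively, and let $K\triangleq T(n)$. Then $n=3K+2P+S$.

If $m>n$, start every chain with its free single. The other $n$ levels have room for any one of the following:
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lcc}
Pieces & Cost & Number\\
\hline
$K$ triples & $0$ & $K$\\
the above and $P$ pairs & $P/2$ & $K+P$\\
the above and $S$ singles & $P/2+S$ & $K+P+S$\\
$n$ singles & $n$ & $n$
\end{tabular}
\end{center}
By Lemma~\ref{lem:pieces}, these layouts can be mixed in any rational proportions. The segments joining consecutive points (cost, number) lie on the lines $K+2C$, $K+\frac P2+C$ and $\frac{n+2C}3$, whose slopes decrease. This proves the following.

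\begin{theorem}\label{thm:more}
For $m\neq n$, the rate
\begin{equation}
(m-n)^++\min\left\{K+2C,\ K+\tfrac P2+C,\ \tfrac{n+2C}3,\ n\right\} \label{eq:best}
\end{equation}
is achievable in finitely many slots.
\end{theorem}

\section{Discussion}
\subsection{Numerical Examples}
Take $m=5$, $n=4$ and $C=1$. There is one chain, and the layout behind~\eqref{eq:oneslot} is single, single, triple. With data bits $a_1,a_2,a_3$ and $b_1,b_2,b_3$, Table~\ref{tab:pieces} gives
\begin{align*}
\mathbf{x}_1&=(a_1,\ a_2\oplus b_1,\ r_1,\ 0,\ a_3),\\
\mathbf{x}_2&=(b_1,\ b_2\oplus a_1,\ r_2,\ 0,\ b_3),\\
\mathbf{y}_1&=(a_1,\ a_2,\ r_1\oplus b_2\oplus a_1,\ r_2,\ a_3).
\end{align*}
Only $a_1$ and $b_1$ cross the link, and $R_S=3$.

Table~\ref{tab:numbers} compares the two theorems. Every entry in its last column is the symmetric secrecy capacity, by the first two remarks below.

\begin{table}[t]
\centering
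\caption{Some achievable symmetric secrecy rates}
\label{tab:numbers}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c|}
\hline
$(m,n,C)$ & Theorem~\ref{thm:main} (rates of~\cite{mm13}) & Theorem~\ref{thm:more}\\
\hline
$(4,2,1)$ & $3$ & $3$\\
$(6,4,1)$ & $3$ & $4$\\
$(5,4,1)$ & $3$ & $3$\\
$(6,5,1)$ & $3$ & $10/3$\\
$(6,5,3)$ & $4$ & $14/3$\\
$(2,4,2)$ & $5/2$ & $8/3$\\
\hline
\end{tabular}
\end{table}

\subsection{Further Remarks}
\begin{enumerate}
\item Even without secrecy, $R_S\leq\max\{m,n\}$ and $R_S\leq\max\{n,m-n\}+C$ by~\cite[Thm.~3.1]{wang}. For $\alpha\leq\frac12$, the smaller of these bounds equals~\eqref{eq:weak}. Secrecy therefore costs nothing in this range, as observed in~\cite{mm13}.

\item With secrecy, \cite[Thms.~1--3]{mm16} give $R_S\leq(m-n)^++\frac{n+2C}3$ for all $\alpha$, and $R_S\leq(2m-n)^++2C$ for $\alpha>1$. Let $m\neq n$. By the first bound and $R_S\leq q$, the rate~\eqref{eq:best} is the symmetric secrecy capacity whenever $C\geq\frac P2+S$. Since $P+S\leq d$, this covers all $C\geq|m-n|$. If $\frac32\leq\alpha\leq2$, every chain has length two or three, so $S=0$ and $K=2m-n$. The capacity for every $C$ is then
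\[
\min\left\{2m-n+2C,\ \tfrac{n+2C}3,\ n\right\}.
\]

\item For $\alpha\geq2$, it is noted in~\cite{mm13} that sharing random bits can outperform sharing data bits. This holds against every code whose link bits are functions of the messages alone. For such a code, let $\mathbf{z}$ be the top $m$ levels of $\mathbf{x}_1$ in all slots, $\mathbf{v}$ the link bits sent to transmitter $2$, and $\rho$ the random bits of transmitter $2$. Then $(\mathbf{z},W_2,\mathbf{v},\rho)$ determines $\mathbf{y}_1^N$, and hence $W_1$. As $\rho$ is independent of $(W_1,\mathbf{z},W_2,\mathbf{v})$, it follows that $H(W_1\mid\mathbf{z},W_2,\mathbf{v})=0$. Receiver $2$ decodes $W_2$, and sees $\mathbf{z}$ because $m\leq d$. So
\[
NR_S=H(W_1\mid\mathbf{y}_2^N)\leq H(\mathbf{v})\leq NC.
\]
On the other hand, $K=0$ and $P=m$ here, so \eqref{eq:best} exceeds $C$ whenever $0<C<n$.

\item For $N>1$, Lemma~\ref{lem:pieces} may send a link bit before the slot in which it is used, which the causality constraint of~\cite{mm13} allows. Theorem~\ref{thm:main} holds even if this is forbidden. Only part~3 needs a change, modeled on the two-slot scheme of~\cite{mm13}. Start from $m$ pairs, and on $C-\frac m2$ of the chains send instead
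\[
\mathbf{x}_1=(w_2',\ r),\qquad \mathbf{x}_2=(w_2\oplus r,\ w_1\oplus w_2'),
\]
where $w_2'$ is another data bit of user $2$. On such a chain, $\mathbf{y}_1=(w_2\oplus r,\ w_1)$ and $\mathbf{y}_2=(w_2',\ w_2)$, so nothing leaks. The bits $w_1$ and $w_2'$ are exchanged, and each transmitter draws half of the $m$ bits $r$. The link thus carries exactly $C$ bits each way, and the rate pair is $(m,\ m+C-\frac m2)$. Swapping the users in the second slot gives~\eqref{eq:high}.
\end{enumerate}

\section{Conclusions}
The secrecy rates of~\cite{mm13} for the SLDIC were derived by cutting each chain of levels into pieces of length at most three and counting the pieces. One argument establishes decodability and secrecy for all regimes. Other choices of pieces give the rate~\eqref{eq:best}, which is the symmetric secrecy capacity when $m\neq n$ and $C\geq|m-n|$, and for every $C$ when $\frac32\leq\alpha\leq2$. Its optimality outside the ranges identified in the remarks is not claimed.

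\end{document}
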